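\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\title{Where Are the Odds Least Certain? A Short Proof That Balanced Samples Give the Widest Clopper-Pearson Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Where Are the Odds Least Certain?}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Statistical model checking estimates unknown probabilities by confidence intervals.
To fix the number of samples in advance, one has to know which outcome yields the widest interval.
Meggendorfer, Weininger and Wienh\"oft state that, for Hoeffding's inequality and for the Clopper-Pearson interval, this is the outcome with equally many successes and failures.
Their proof transfers a concavity property of the regularised beta function to its inverse.
However, the conclusion of that step is false for some confidence levels.

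We give a short proof for all sample sizes and confidence levels.
It rests on one elementary integral and on convexity, and it needs no special functions.
It also shows that the Clopper-Pearson width increases strictly towards the balanced outcome.
\end{abstract}

\section{Introduction}

\emph{Statistical model checking} (SMC) analyses a stochastic system by sampling it.
Its basic task is to turn $k$ successes in $n$ trials into an interval that contains the unknown success probability with confidence $1-\delta$.
Hoeffding's inequality~\cite{Hoe63} and the Clopper-Pearson interval~\cite{CP34} are two sound ways to do so.

\paragraph{The worst case.}
A tool that chooses $n$ before sampling has to meet its precision requirement for every $k$.
For Hoeffding's inequality, the worst $k$ can be read off a formula.
The Clopper-Pearson bounds, in contrast, are only defined implicitly.
Bu and Sun~\cite[Hypoth.~1]{BS24} conjectured that their distance is largest at $k=n/2$.
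Meggendorfer, Weininger and Wienh\"oft~\cite[Prop.~1]{MWW} state this for both methods and all $\delta\in(0,1]$, and Budde et al.~\cite[Sec.~3.2]{WatS} use it to precompute sample sizes.

\paragraph{The existing argument.}
The only earlier proof we know of is~\cite[App.~B.3]{MWW}.
It derives a discrete concavity property from recurrences of the regularised beta function.
It then passes to the inverse function and concludes that the gaps between consecutive upper bounds are monotone in $k$.
This step is not justified, and its conclusion fails for $n=4$ and $\delta$ near $1$ (App.~\ref{app:earlier}).

\paragraph{Our contribution}
is an elementary and complete proof of the full statement.
\emph{Firstly}, we avoid any analysis of second differences of inverse functions.
Instead, we compare a gap with a given length by testing whether the integral of an explicit polynomial is at most $1$.
\emph{Secondly}, we apply convexity to this integral in two ways, once in the number of successes and once in the probability.
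The theorem then follows from a short case distinction.
Beyond calculus, we only use the densities of uniform order statistics.

\section{Preliminaries}

\subsection{Quantiles and Gaps}

Fix $n\geq1$, and let $U_1<\dots<U_n$ be $n$ independent uniform points of $(0,1)$ in increasing order.
The distribution function and density of $U_j$ are
\[
  F_j(p)=\Pr[\mathrm{Bin}(n,p)\geq j],\qquad f_j(p)=j\tbinom nj p^{j-1}(1-p)^{n-j}.
\]
For a \emph{level} $\tau\in(0,1)$, put $q_j(\tau)=F_j^{-1}(\tau)$ for $1\leq j\leq n$, as well as $q_0=0$ and $q_{n+1}=1$.
The \emph{gaps} are
\[
  d_j(\tau)=q_{j+1}(\tau)-q_j(\tau)>0\qquad(0\leq j\leq n).
\]
Since $1-U_j$ is distributed as $U_{n+1-j}$, we have
\begin{equation}\label{eq:sym}
  q_j(1-\tau)=1-q_{n+1-j}(\tau),\qquad d_j(1-\tau)=d_{n-j}(\tau).
\end{equation}

\subsection{Confidence Intervals}

Let $\delta\in(0,1]$, and suppose that $k$ of the $n$ samples are successes.
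\emph{Hoeffding's inequality} gives the interval $[\frac kn-r,\frac kn+r]\cap[0,1]$ with $r=\sqrt{\ln(2/\delta)/(2n)}$.
The \emph{Clopper-Pearson interval} is $[q_k(\delta/2),\,q_{k+1}(1-\delta/2)]$, and we write $w_k$ for its width.

\section{The Widest Interval}\label{sec:main}

The first assertion below is~\cite[Prop.~1]{MWW}, with the case of odd $n$ made explicit.
All proofs are in App.~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Let $n\geq1$ and $\delta\in(0,1]$.
For both Hoeffding's inequality and the Clopper-Pearson interval, the width is largest at $k=\lfloor n/2\rfloor$ and $k=\lceil n/2\rceil$.
Moreover, $w_k=w_{n-k}$ and $w_0<w_1<\dots<w_{\lfloor n/2\rfloor}$.
\end{theorem}

Put $\tau=1-\delta/2$.
Passing from $k$ to $k+1$ successes moves the lower Clopper-Pearson bound by $d_k(1-\tau)$ and the upper one by $d_{k+1}(\tau)$.
We thus have to compare two gaps that differ in both index and level, and we treat these two differences separately.

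\subsection{Varying the Index}

The gaps at a fixed level need not be monotone, but they have no interior local minimum.
So once they stop growing, they shrink at every further step.

\begin{lemma}\label{lem:index}
For $0<j<n$ and $\tau\in(0,1)$, we have $d_j(\tau)>\min\{d_{j-1}(\tau),d_{j+1}(\tau)\}$.
\end{lemma}

\subsection{Varying the Level}

Note that $q_j=d_0+\dots+d_{j-1}$.
If a gap in the left half exceeds the average of its predecessors, then lowering the level cannot enlarge it.

\begin{lemma}\label{lem:level}
Let $1\leq j<n/2$ and $\tau\in(0,1)$.
If $q_j(\tau)<j\,d_j(\tau)$, then $d_j(\sigma)\leq d_j(\tau)$ for all $\sigma\in(0,\tau]$.
\end{lemma}

Lemma~\ref{lem:level} gives the required comparison as long as the gaps are growing.
After that, Lemma~\ref{lem:index} and the symmetry~\eqref{eq:sym} give it.

\section{Related Work and Extensions}

Studying the width through the gaps and their symmetry is the approach of~\cite{MWW}, and our treatment of Hoeffding's inequality is essentially theirs.
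Writing a difference of neighbouring binomial tails as an integral is a known technique, see e.g.\ Dmitriev and Zhukovskii~\cite{DZ18}.
To our knowledge, the weighted convexity argument behind Lemma~\ref{lem:index} is new.

\emph{Convex transform order.}
The proof of Lemma~\ref{lem:level} first shows that $d_j$ is quasi-concave in the level.
This also follows from a theorem of Arab, Oliveira and Wiklund~\cite[Thm.~3]{AOW}, by which $F_j^{-1}\circ F_{j+1}$ is convex.
We derive it directly.

\emph{Gamma medians.}
For $\delta=1$, Theorem~\ref{thm:main} says that the gaps between the medians of the $U_j$ increase towards the middle.
As $n\to\infty$, the variable $nU_j$ converges in distribution to a gamma variable of shape $j$.
Hence the gamma medians at integer shapes form a convex sequence.
Berg and Pedersen~\cite{BP08} proved strict convexity for all positive shapes.

\section{Conclusion}

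Balanced samples are the worst case at every confidence level, and for the Clopper-Pearson interval they are the only worst case.
The uses of this fact in~\cite{BS24,WatS,MWW} are therefore unaffected by the error in the earlier argument.

\appendix

\section{Proofs for Sec.~\ref{sec:main}}\label{app:proofs}

\subsection{Comparing Neighbouring Tails}

Let $T=\{(s,t): s,t>0,\ s+t<1\}$.
For $0<j<n$, $m=n-j$ and $x,z>0$, define
\[
  R_j(x,z)=\iint_T \frac jx\Bigl(1+\frac sx\Bigr)^{j-1}\,\frac mz\Bigl(1+\frac tz\Bigr)^{m-1}\,ds\,dt .
\]
For $0<p<p+h<1$, we claim that
\begin{equation}\label{eq:tails}
  F_{j+1}(p+h)-F_j(p)=\tbinom nj p^j(1-p-h)^m\Bigl[R_j\Bigl(\frac ph,\frac{1-p-h}h\Bigr)-1\Bigr].
\end{equation}
Indeed, removing the intersection of the events $\{U_{j+1}\leq p+h\}$ and $\{U_j\leq p\}$ from both turns the left side into
\[
  \Pr[p<U_j,\ U_{j+1}\leq p+h]-\Pr[U_j\leq p,\ p+h<U_{j+1}].
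\]
The second probability is $\binom nj p^j(1-p-h)^m$.
The first is the integral of the joint density $\binom nj\,j u^{j-1}\,m(1-v)^{m-1}$ of $(U_j,U_{j+1})$ over $p<u<v<p+h$.
Substituting $u=p+hs$ and $v=p+h-ht$ gives~\eqref{eq:tails}.

\subsection{Proof of Lemma~\ref{lem:index}}

\begin{proof}
We omit the fixed level $\tau$.
Suppose that $h:=d_j\leq\min\{d_{j-1},d_{j+1}\}$.
Define $c$ and $c'$ by $q_j=(j+c)h$ and $1=(n+1+c+c')h$.
Then
\[
  [(i+c)h,\,(i+1+c)h]\subseteq[q_i,q_{i+1}]\qquad\text{for } i=j-1,\,j,\,j+1,
\]
with equality for $i=j$.
In particular, $i+c$ and $n-i+c'$ are nonnegative for these $i$, and positive if $0<i<n$.
In the latter case, $F_{i+1}((i+1+c)h)\leq\tau\leq F_i((i+c)h)$, with equalities for $i=j$.
Writing $\rho_i=R_i(i+c,\,n-i+c')$, we obtain from~\eqref{eq:tails} that
\begin{equation}\label{eq:rho}
  \rho_j=1,\qquad\text{and}\qquad \rho_i\leq1\ \text{ for } i\in\{j-1,j+1\}\setminus\{0,n\}.
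\end{equation}

\paragraph{Convexity.}
Fix $(s,t)\in T$, and let $i$ range over the real interval $(j-1,j+1)$.
The integrand of $\rho_i$ is $e^{s+t+L(i)}$, where $L(i)=\psi_c(i,s)+\psi_{c'}(n-i,t)$ and
\begin{align*}
  \psi_c(i,s)&=\ln\frac{i}{i+c+s}+i\ln\frac{i+c+s}{i+c}-s\\
  &=-\int_0^{c+s}\frac{dv}{i+v}-\int_c^{c+s}\frac{v\,dv}{i+v}.
\end{align*}
On both ranges of integration, $v\geq\min\{0,c\}$ and hence $n+v>i+v>0$.
We multiply by the weight $W(i)=i(n-i)$.
Up to an affine function of $i$, the quotient $W(i)/(i+v)$ equals $-v(n+v)/(i+v)$.
Therefore
\[
  \frac{\partial^2}{\partial i^2}\bigl(W(i)\psi_c(i,s)\bigr)
  =\int_0^{c+s}\frac{2v(n+v)}{(i+v)^3}\,dv+\int_c^{c+s}\frac{2v^2(n+v)}{(i+v)^3}\,dv>0 .
\]
(If $c+s<0$, the first integral has a negative integrand and reversed limits, so it is still positive.)
As $W(i)=W(n-i)$, the same computation applies to the other summand of $L$.
So $WL$ is strictly convex.

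The function $WL$ extends continuously to $[j-1,j+1]$.
At an endpoint equal to $0$ or $n$ its value is $0$, because $L=\ln W+O(1)$ there.
Below, terms with the factor $W(0)=W(n)=0$ are accordingly read as $0$.

\paragraph{Averaging.}
Let $\lambda_\pm=W(j\pm1)/(2W(j))$ and $\lambda_0=1/W(j)$.
These three weights sum to $1$, since $W(j-1)+W(j+1)+2=2W(j)$.
Strict convexity of $WL$ gives
\[
  L(j)<\lambda_-L(j-1)+\lambda_+L(j+1)+\lambda_0\cdot0 ,
\]
so convexity of the exponential function gives
\[
  e^{L(j)}<\lambda_-e^{L(j-1)}+\lambda_+e^{L(j+1)}+\lambda_0 .
\]
Multiply by $e^{s+t}$ and integrate over $T$.
As $\iint_T e^{s+t}\,ds\,dt=\int_0^1ue^u\,du=1$, we get $\rho_j<\lambda_-\rho_{j-1}+\lambda_+\rho_{j+1}+\lambda_0$.
This contradicts~\eqref{eq:rho}.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:level}}

\begin{proof}
We show that $d_j$ is quasi-concave, and that it is still increasing at some level $\theta\geq\tau$.

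\paragraph{Quasi-concavity.}
The functions $-\ln x$ and $\ln(1+s/x)$ are convex in $x>0$.
So the integrand of $R_j$ is log-convex in $(x,z)$, and $R_j$ is convex.
Let $h>0$.
By~\eqref{eq:tails}, $d_j(\sigma)\geq h$ holds exactly when $p=q_j(\sigma)$ satisfies $p<1-h$ and $R_j(\frac ph,\frac{1-p-h}h)\leq1$.
These $p$ form an interval, and hence so do these $\sigma$.
Thus
\begin{equation}\label{eq:quasi}
  d_j(\sigma_2)\geq\min\{d_j(\sigma_1),d_j(\sigma_3)\}\qquad\text{whenever }\sigma_1\leq\sigma_2\leq\sigma_3 .
\end{equation}

\paragraph{A point of increase.}
The continuous function $q_j/d_j$ is below $j$ at $\tau$.
It tends to infinity as the level tends to $1$, since $q_j\to1$ and $d_j\leq1-q_j$.
So there is a level $\theta\geq\tau$ at which $x:=q_j/d_j$ lies in $(j-1,j)$.
At this level, put $z=(1-q_{j+1})/d_j$.
With $m=n-j$, the formula for the densities gives
\[
  \frac{f_{j+1}(q_{j+1})}{f_j(q_j)}=\frac{m\,(x+1)^jz^{m-1}}{j\,x^{j-1}(z+1)^m}=\frac{\kappa_j(x)}{\kappa_m(z)},
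  \qquad\text{where }\ \kappa_a(y)=\frac{(y+1)^a}{a\,y^{a-1}} .
\]
The logarithmic derivative of $\kappa_a$ is $\frac{y-(a-1)}{y(y+1)}$, so $\kappa_a$ decreases before $a-1$ and increases after it.
Since $1\leq j\leq m-1$,
\[
  \kappa_j(x)<\kappa_j(j)=\Bigl(1+\frac1j\Bigr)^{j}\leq\Bigl(1+\frac1{m-1}\Bigr)^{m-1}=\kappa_m(m-1)\leq\kappa_m(z).
\]
Hence $d_j'(\theta)=1/f_{j+1}(q_{j+1})-1/f_j(q_j)>0$, and $d_j(\theta')>d_j(\theta)$ for some $\theta'>\theta$.

Now let $\sigma\leq\tau$.
Applying~\eqref{eq:quasi} to $\sigma\leq\theta\leq\theta'$ gives $d_j(\sigma)\leq d_j(\theta)$.
Applying it to $\sigma\leq\tau\leq\theta$ then gives $d_j(\sigma)\leq d_j(\tau)$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Case I: Hoeffding.}
The width is $\min\{r,\frac kn\}+\min\{r,1-\frac kn\}$.
This is concave in $k$ and symmetric about $n/2$, so it is largest at the integers nearest to $n/2$.

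\paragraph{Case II: Clopper-Pearson.}
By~\eqref{eq:sym}, $w_k=w_{n-k}$.
Let $0\leq k\leq n/2-1$ and $\tau=1-\delta/2$, so that $1-\tau\leq\tau$.
It remains to show that
\[
  w_{k+1}-w_k=d_{k+1}(\tau)-d_k(1-\tau)>0 .
\]

Suppose first that $d_0(\tau)<\dots<d_{k+1}(\tau)$.
Then $d_k(1-\tau)\leq d_k(\tau)<d_{k+1}(\tau)$.
For $k=0$, the first inequality holds because $d_0=q_1$ is increasing.
For $k\geq1$, it holds by Lemma~\ref{lem:level}, because $q_k(\tau)=\sum_{i<k}d_i(\tau)<k\,d_k(\tau)$.

Otherwise, $d_i(\tau)\geq d_{i+1}(\tau)$ for some $i\leq k$.
Repeated use of Lemma~\ref{lem:index} gives $d_{i+1}(\tau)>d_{i+2}(\tau)>\dots>d_n(\tau)$.
Since $i+1\leq k+1<n-k$, we obtain $d_{k+1}(\tau)>d_{n-k}(\tau)=d_k(1-\tau)$ by~\eqref{eq:sym}.\qed

\section{Details on the Argument in~\cite{MWW}}\label{app:earlier}

This appendix is not needed for the proof.
In our notation, \cite[App.~B.3]{MWW} examines the second difference of $k\mapsto F_k(p)$ at a fixed $p$.
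From its sign and the monotonicity of $F_k$, it concludes that the gaps $d_k(1-\delta/2)$ are monotone in $k$.
(The displayed inequality there says non-increasing, while the text says non-decreasing.)
However, second differences of $F_k^{-1}$ also depend on how the slope of $F_k(p)$ varies with $k$ and $p$, and the argument does not control this for any $\delta$.

In fact, neither direction of monotonicity holds in general.
For $n=4$ and $\delta=1$, the symmetry~\eqref{eq:sym} gives $d_1=d_3$, so Lemma~\ref{lem:index} yields $d_1<d_2>d_3$.
Numerically,
\[
  (d_0,\dots,d_4)\approx(0.1591,\ 0.2266,\ 0.2285,\ 0.2266,\ 0.1591).
\]
By continuity, both strict inequalities persist for all $\delta$ sufficiently close to $1$.

\end{document}
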